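# Learning Curves Do Not Determine the Outcome of Data Acquisition Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data acquisition game of Dong et al., a learning task affects the market only through its learning curve, and market shares come from a customer who changes firms after every error. We ask whether the learning curve still determines the outcome when the firms learn from that customer. At the learning rate $1/m$ it does not. Under a mild moment condition, every such task has exactly one of two behaviors. Either the firms alternate forever between near-monopolies and purchased data has no long-run value, or the market does not tip and a large data advantage lasts forever. Every learner with boundedly many leave-one-out mistakes, the standard route to this rate in realizable PAC learning, is of the first kind. A search engine with the identical learning curve is of the second. Among binary classifiers that never contradict what their data implies, those that always give the second behavior are exactly the closure algorithms of matroids. Finally, we show that consumers suffer fewer errors in the market that tips.

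## 1 Introduction

Dong, Elzayn, Jabbari, Kearns and Schutzman [1] model competition for data in two steps. They first summarize a task, such as realizable PAC learning or search, by its error after $m$ examples. They then let a customer stay with a firm until it errs. When the error decays like $1/m$, firms with $m_1$ and $m_2$ examples split the market in the ratio $m_1:m_2$. In this derivation the firms' models are frozen. Learning from customers is listed in [1] as an open direction.

We keep the same tasks and the same customer, let each firm train on the queries it receives, and ask a question about the reduction itself. *Can two tasks with the same learning curve produce different markets, and if so, what property of the learner decides?*

The deciding property is whether the number of mistakes depends substantially on the *order* of the data. Customers who leave after each error force the two firms to make almost equally many mistakes. A firm that saves a mistake through a lucky ordering therefore keeps the benefit forever.

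In Section 3.1 we prove that markets at rate $1/m$ are either *volatile* or *persistent*, with nothing in between. Our main technical result, in Section 3.2, is that bounded leave-one-out error forces volatility. It holds for every hypothesis class, every query distribution with this rate, and every such learner. In Section 3.3 we turn to persistent markets, recover the market share formula of [1] for search, and characterize the learners that guarantee persistence.

Sections 3.4 and 3.5 draw the economic conclusions. One might expect data to be most valuable in a market that tips. Here the opposite holds: patient firms refuse to buy data in volatile markets, and race for it in persistent ones.

Our results concern long horizons and a fixed number of customers. Section 4 discusses their robustness.

### 1.1 Related Work

Hagiu and Wright [2] relate competitive advantage to the shape of a learning function, and Prüfer and Schottmüller [3] give conditions for data-driven markets to tip. Feeding the share formula of [1] back into data collection gives an urn with feedback [4]. At the rate we study this is Pólya's urn, whose share converges and has mean $m_1/(m_1+m_2)$. Models based on a learning curve cannot separate our two regimes, and the urn's prediction fails in every volatile market.

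Competition between explicit learners has been studied for bandits [5] and for predictors that specialize [6]. Experiments reported by Aridor et al. [5] show that mean performance in isolation can predict competition poorly, and Feng et al. [7] show that error variance matters in a one-shot contest. We differ by classifying long-run behavior for general learning rules. Our customer follows Robbins's play-the-winner rule [8], which is classically known to balance failures.

Fluctuations of mistake counts are understood in special cases, notably records [9] and the number of distinct values in a sample [10]. For general learners with bounded leave-one-out error, Aden-Ali et al. [11] prove upper tail bounds by exposing the sample backwards. We borrow that device, but need an anti-concentration result. Lemma 4 adapts a standard argument about cocycles (see, e.g., [12]). The closure algorithm is classical [13], and its label-flipped form appears in [14]. Lee and Toner [15] characterize order invariance of a gradient learner's *state*. Our learners all have order-invariant states, and we study their mistake counts.

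## 2 Framework

### 2.1 Learning Tasks

A *task* consists of a query distribution, a target $h$ in a class $\mathcal H$ that labels the queries, and a *rule*. The rule is a deterministic measurable map from a labeled multiset and a query to an answer. We write $+$ for the union of multisets.

Let $\omega=(X_1,X_2,\dots)$ be an i.i.d. stream of labeled queries. Position $k$ is a *mistake* if the rule trained on $X_1,\dots,X_{k-1}$ errs on $X_k$. Let $N(m)=N(m,\omega)$ count the mistakes in the first $m$ positions, and let $\nu(m)=\mathbb E N(m)$. The *learning curve* is $\mathrm{err}(m)=\nu(m+1)-\nu(m)$.

**Definition 1.** A task is *critical* if $\mathrm{err}(m)=\Theta(1/m)$ and $\sup_m\mathbb E[(N(2m)-N(m))^2]<\infty$.

Two families of rules will be important. An entry of a sample is a *leave-one-out mistake* if the rule errs on it when trained on all the other entries. A rule is *$d$-bounded* if every sample labeled by the target has at most $d$ such entries.

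**Lemma 1** (Haussler, Littlestone and Warmuth [16]). *For a binary class of VC dimension $d$, the one-inclusion graph rule is $d$-bounded.*

A rule is *order-free* if $N(m)$ is a symmetric function of $X_1,\dots,X_m$ for every $m$. The search engine of [1], which is correct exactly on queries it has already seen, is order-free, since $N(m)$ is the number of distinct queries.

In both families the moment condition in Definition 1 is automatic. Omitted proofs appear in Appendix A.

**Lemma 2.** *For a $d$-bounded rule, distinct positions $k_1,\dots,k_j$ are all mistakes with probability at most $\prod_l d/k_l$. For an order-free rule, $\operatorname{Var}N(m)\le m\,\mathrm{err}(m-1)$. In either case, $\mathrm{err}(m)=\Theta(1/m)$ implies that the task is critical.*

**Example 1.** In *Search*, query $j\ge1$ has probability $2^{-j}$, and the rule is the search engine.

In *Intervals*, the queries $j$ and $-j$ each have probability $2^{-j-1}$, for $j\geq 1$. The hypotheses are the integer intervals containing $0$, and the target is $\mathbb Z$. The rule uses the smallest consistent interval, so it is $2$-bounded. It errs on $j>0$ exactly when the sample misses $[j,\infty)$, which has mass $2^{-j}$.

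For every $m$, both tasks therefore have
$$\mathrm{err}(m)=\sum_{j\ge1}2^{-j}(1-2^{-j})^m=\Theta(1/m).$$

### 2.2 Market Share with Learning

Two firms face the same task and have independent streams, with mistake counts $N_1$ and $N_2$. Firm $i$ is endowed with the first $m_i\ge1$ entries of its stream.

There are $c\ge1$ customers, initially divided between the firms in any way. The case $c=1$ is that of [1]. Each day one customer, chosen by any schedule, asks her firm the next query in its stream. The firm answers and then adds the labeled query to its data. If the answer was wrong, the customer moves to the other firm.

Let $m_i(t)$ be the size of Firm $i$'s data after day $t$, and write $T=m_1+m_2+t$. The *market share* of Firm $i$ is $\mu_i(t)=m_i(t)/T$. Up to $O(1/t)$, this is the fraction of days on which it was used. Put
$$W(u,v)=N_1(u)-N_2(v).$$
This is nondecreasing in $u$ and nonincreasing in $v$.

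**Lemma 3.** *For every $t$, we have $|W(m_1(t),m_2(t))-W(m_1,m_2)|\le c$.*

*Proof.* The difference is the net number of customers who have moved from Firm 1 to Firm 2. ∎

### 2.3 The Structure of the Game

Before the first day, the firms play the game of [1]. A corpus of $n$ fresh examples is offered at price $p$, and each firm chooses Buy ($B$) or Not Buy ($NB$). If both choose $B$, a fair coin picks the buyer. Only the buyer pays, and its endowment grows by $n$. With horizon $t$, Firm $i$'s utility is $\mathbb E\mu_i(t)$ less its expected payment.

## 3 Long-Run Outcomes of the Game

A family of real random variables is *tight* if it is bounded in probability.

**Definition 2.** A task is *volatile* if, for all endowments,

- $\mu_1(t)$ converges in distribution to a fair coin on $\{0,1\}$, and
- almost surely $\liminf_t\mu_1(t)=0$ and $\limsup_t\mu_1(t)=1$.

It is *persistent* if

- for each $R$, the variables $\log(\mu_1(t)/\mu_2(t))$ with $t\ge0$ and $1/R\le m_1/m_2\le R$ are tight, and
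- $\mu_1(t)\to1$ in probability as $m_1/m_2\to\infty$, uniformly in $t$, and likewise for Firm 2.

### 3.1 Characterization of the Regimes

If $\pi$ permutes the first $m$ positions, let
$$\Delta(\pi,\omega)=N(m,\pi\omega)-N(m,\omega).$$
Increasing $m$ does not change this number, because the rule sees only a multiset. A *potential* is a measurable integer-valued function $\psi$ of the stream such that, almost surely, $\Delta(\pi,\omega)=\psi(\pi\omega)-\psi(\omega)$ for every finite permutation $\pi$.

**Lemma 4.** *Every task has a potential or satisfies $\sup_a\Pr[N(m)=a]\to0$.*

**Lemma 5.** *In a critical task, $N(v)-N(u)\to\infty$ in probability as $v/u\to\infty$, uniformly in $u\ge1$.*

**Theorem 1.** *A critical task is persistent if it has a potential, and volatile otherwise.*

*Proof.* Since $\mathrm{err}(m)=O(1/m)$,
$$\mathbb E[N(v)-N(u)]=O(\log(v/u))\qquad(1\le u\le v).\tag{1}$$

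**(1) There is no potential.** The variable $W(T,T)$ is symmetric, and by Lemma 4 its absolute value tends to infinity in probability. Fix $\epsilon\in(0,1/2)$ and let $R_T=W(T,\lceil\epsilon T\rceil)$. By (1), $\Pr[R_T<-K]\to1/2$ for every $K$.

If $\mu_1(t)\le1-\epsilon$, then monotonicity and Lemma 3 give $R_T\ge W(m_1,m_2)-c$. Hence $\liminf_t\Pr[\mu_1(t)>1-\epsilon]\ge1/2$. The same holds for Firm 2, which proves convergence in distribution.

The event $\{\liminf_T R_T=-\infty\}$ has probability at least $1/2$. It is invariant under finite permutations of the paired streams, since these change $R_T$ by an eventually constant amount. By the Hewitt–Savage law, such an event has probability $0$ or $1$. Thus $\limsup_t\mu_1(t)\ge1-\epsilon$ almost surely, and the same holds for Firm 2.

**(2) There is a potential.** Let $\pi$ swap the first two blocks of $m$ positions. The variables
$$N(2m,\pi\omega)-N(2m,\omega)=\psi(\pi\omega)-\psi(\omega)$$
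are tight, because both terms on the right have the law of $\psi$. By (1), the variables $N(m,\pi\omega)-N(m,\omega)$ are also tight. They have the law of $W(m,m)$. Using (1) and Lemma 5, we obtain two facts:

- (a) $W(u,v)$ is tight when $u/v$ is bounded away from $0$ and $\infty$.
- (b) $W(u,v)\to\infty$ in probability as $u/v\to\infty$.

Fix $L\ge2$. If $m_1(t)\ge Lm_2(t)$, then $u=\lceil LT/(L+1)\rceil$ is less than $T$ and satisfies
$$W(u,T-u)\le W(m_1,m_2)+c.$$
By (a) and (b), the probability of this tends to $0$ as $L\to\infty$, uniformly in $t$ and in $1/R\le m_1/m_2\le R$.

If $m_1(t)\le Lm_2(t)$, then $u=\lfloor LT/(L+1)\rfloor$ satisfies $1\le u/(T-u)\le L$ and
$$W(m_1,m_2)\le W(u,T-u)+c.$$
The probability of this tends to $0$ as $m_1/m_2\to\infty$, uniformly in $t$. Exchanging the firms completes the proof. ∎

### 3.2 PAC Learning Is Volatile

**Theorem 2.** *Every task with a $d$-bounded rule and $\mathrm{err}(m)=\Theta(1/m)$ is volatile.*

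For intuition, suppose that a $d$-bounded rule were exactly order-free. In a minimal sample with more than $d$ mistakes, every entry would be a leave-one-out mistake, which is impossible. So the rule could never make more than $d$ mistakes. A potential gives order-freeness only outside a small exceptional set. The proof builds reorderings that depend on the data but still avoid this set.

*Proof.* Suppose that a potential $\psi$ exists, and take $d\ge1$. We will show that for every integer $L\ge2$,
$$\Pr[N(Ls)-N(s)>d]\to0\qquad(s\to\infty).\tag{2}$$
By Lemma 2, these increments have bounded second moments for fixed $L$. So (2) gives
$$\limsup_s\,[\nu(Ls)-\nu(s)]\le d.\tag{3}$$
For large $L$ this contradicts $\mathrm{err}(m)=\Omega(1/m)$, and Theorem 1 finishes the proof.

Fix $\gamma\in(0,1/4)$. Let $M=Ls$ and $w=\lceil\gamma s\rceil$, with $s$ large. Since $\psi$ is measurable and integer-valued, there are functions $\psi_s$ of the first $s$ entries with $\Pr[\psi\ne\psi_s]\to0$. Let $\mathcal B_s$ be this exceptional event, together with the null set on which the potential identity fails. Then:

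> $(*)$ Two streams outside $\mathcal B_s$ that differ by a permutation of the positions $(s,M]$ have the same value of $N(M)$.

**(1) A backward scan.** Let $V_k$ be the multiset of the first $k$ entries. Start from $Z_M=\emptyset$ and visit $k=M,M-1,\dots,s+1$. If the rule trained on $V_{k-1}+Z_k$ errs on $X_k$, *select* position $k$ and put $Z_{k-1}=Z_k+X_k$. Otherwise put $Z_{k-1}=Z_k$.

Let $k_1>k_2>\cdots$ be the selected positions, and let $z_l=X_{k_l}$. By construction, $z_l$ is a leave-one-out mistake of
$$S_l=V_{k_l}+z_1+\dots+z_{l-1}.$$
Given $V_k$ and all later entries, $X_k$ is a uniform entry of $V_k$. The sample $V_k+Z_k$ has at most $d$ leave-one-out mistakes. Hence $k$ is selected with conditional probability at most $d/k$.

**(2) Three reorderings.** To *advance* $q$ entries is to move them to a uniformly random ordered $q$-tuple of distinct positions in $(s,s+w+q]$, keeping all other entries in their relative order. Each tuple has probability at most $w^{-q}$.

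Let $U$ be uniform on $\{s+w,\dots,M\}$ and independent of $\omega$. Fix $j$, and define the following streams, where $1\le i\le j$.

- If $|Z_{s+2w}|=j$, obtain $\omega^0$ by advancing $z_1,\dots,z_j$.
- If $|Z_U|=j$, obtain $\omega^i$ by advancing all of $z_1,\dots,z_j$ except $z_i$.
- If $|Z_U|=j$, obtain $\hat\omega^i$ from $\omega^i$ by moving $z_i$ to position $U+j$.

In $\omega^i$, the entry $z_i$ has position $k_i+i-1\ge U+j$. Its predecessors are the other entries of $S_i$, so it is a mistake.

The stream $\hat\omega^i$ has no mistakes in $(U+j,M]$. Indeed, each entry there is an unselected $X_k$ whose predecessors are exactly $V_{k-1}+Z_k$. For the same reason, $\omega^0$ has no mistakes in $(s+2w+j,M]$.

**(3) The reorderings have controlled densities.** We claim that for every event $\mathcal G$,
$$\Pr[\omega^0\in\mathcal G],\ \Pr[\hat\omega^i\in\mathcal G]\ \le\ (dM/w)^j\Pr[\mathcal G],\tag{4}$$
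$$\Pr[\omega^i\in\mathcal G]\ \le\ (dM/w)^{j-1}\,\mathbb E[(N(M)-N(s))\mathbf 1_{\mathcal G}].\tag{5}$$
Each event on the left includes the condition that the stream is defined.

Each reordering is a permutation $\pi$ determined by $\mathbf k=(k_1,\dots,k_j)$ and the list $\mathbf r$ of new positions of the $q$ moved entries. Here $q=j$ in (4) and $q=j-1$ in (5). Given $\omega$, each possible $\mathbf r$ has probability at most $w^{-q}$. For $\hat\omega^i$, this uses that the new position of $z_i$ determines $U$, which is uniform on at least $w$ values.

Every fixed $\pi$ preserves the law of the stream. Summing over the possible pairs $(\mathbf k,\mathbf r)$ and substituting $\omega'=\pi\omega$ bounds the left sides by
$$w^{-q}\,\mathbb E\big[\mathbf 1_{\mathcal G}(\omega')\cdot\#\{(\mathbf k,\mathbf r):\text{the scan of }\pi^{-1}\omega'\text{ first selects }\mathbf k\}\big].$$

For each moved entry $z_l$, the set of positions that $S_l$ occupies in $\omega'$ depends only on $\mathbf k$. It consists of the first $k_l+l-1$ positions, with one exception. For $\omega^i$ and $l>i$, it consists of the first $k_l+l-2$ positions and position $k_i+i-1$. Since $z_l$ is a leave-one-out mistake of $S_l$, its new position has at most $d$ possible values once $\omega'$ and $\mathbf k$ are fixed.

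There are at most $M^j$ lists $\mathbf k$, which proves (4). For (5), position $k_i+i-1$ must be a mistake of $\omega'$ in $(s,M]$. So $k_i$ has at most $N(M,\omega')-N(s,\omega')$ possible values.

**(4) The scan rarely selects more than $d$ entries.** Take $j=d+1$. Suppose that $|Z_U|=j$ and that none of the streams $\omega^i,\hat\omega^i$ with $1\le i\le j$ lies in $\mathcal B_s$.

The streams $\omega^i$ and $\hat\omega^i$ agree before position $U+j$, and $\omega^i$ has a mistake in $[U+j,M]$. By $(*)$, so does $\hat\omega^i$. That mistake can only be at position $U+j$. Thus $z_i$ is a leave-one-out mistake of $V_U+Z_U$. This holds for all $d+1$ values of $i$, a contradiction.

By (4), (5) and the Cauchy–Schwarz inequality, it follows that $\Pr[|Z_U|=d+1]\to0$.

Now suppose that selection number $d+1$ occurs at a position beyond $s+2w$. With conditional probability at least $(1-d/s)^w$, the scan selects none of the next $w$ positions. Therefore
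$$\Pr[|Z_U|=d+1]\ \ge\ \frac wM\Big(1-\frac ds\Big)^w\Pr[|Z_{s+2w}|>d].$$
The coefficient tends to $\gamma e^{-d\gamma}/L>0$, so $\Pr[|Z_{s+2w}|>d]\to0$.

**(5) Few selections imply few mistakes.** Suppose that $N(M)-N(s)>d$. Outside an event of probability $o(1)$, we have $|Z_{s+2w}|=j$ for some $j\le d$, and both $\omega$ and $\omega^0$ lie outside $\mathcal B_s$. By $(*)$, the stream $\omega^0$ then has more than $d$ mistakes in $(s,M]$. All of them lie in $(s,s+2w+d]$.

By Lemma 2, an i.i.d. stream has more than $d$ mistakes in that interval with probability at most $(d(2w+d)/s)^{d+1}$. Applying (4),
$$\limsup_s\Pr[N(M)-N(s)>d]\ \le\ \sum_{j=0}^d\Big(\frac{dL}\gamma\Big)^j(2d\gamma)^{d+1}=O(\gamma).$$
Letting $\gamma\to0$ proves (2). ∎

### 3.3 Persistent Markets and Matroids

An order-free rule has the potential $\psi=0$, so its critical tasks are persistent. Thus in Example 1, *Search is persistent and Intervals is volatile, although their learning curves are equal.* For order-free rules we can also bound how far the shares move.

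**Theorem 3.** *Let the rule be order-free, with $\beta=\sup_m m\,\mathrm{err}(m-1)<\infty$. For every $t$,*
$$\mathbb E\big|\nu(m_1(t))-\nu(m_2(t))-\nu(m_1)+\nu(m_2)\big|\le c+8\sqrt\beta.$$
*In particular, consider search in which query $j\ge0$ has probability proportional to $e^{-j/\rho}$. For all sufficiently large endowments,*
$$\sup_t\ \mathbb E\left|\mu_1(t)-\frac{m_1}{m_1+m_2}\right|\le\frac{c+4+8\sqrt{\rho+1}}{4\rho}.$$

For large $\rho$, the static formula of [1] therefore remains accurate at every horizon.

We next ask which classifiers guarantee persistence. Let $\mathcal H$ be a binary class, and identify each hypothesis with its set of positive queries. A rule is *sound* if it answers correctly whenever all hypotheses consistent with its data agree on the query.

In a *multi-topic task*, queries belong to countably many topics. Each topic has its own target in $\mathcal H$, and the rule is run separately on each topic's data.

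For a finite set $I$ contained in some hypothesis, let $\mathrm{cl}(I)$ be the intersection of all hypotheses containing $I$. The *closure algorithm* answers $1$ exactly on the closure of the positive queries it has seen.

**Theorem 4.** *For a sound rule, the following are equivalent.*

1. *Every critical multi-topic task is persistent.*
2. *The rule is order-free for every target.*
3. *After the two labels are interchanged on a fixed set of queries, the rule is the closure algorithm and $\mathrm{cl}$ satisfies the matroid exchange axiom inside each hypothesis. That is, if $I\cup\{x,y\}$ lies in a hypothesis and $x,y\notin\mathrm{cl}(I)$, then*
$$y\in\mathrm{cl}(I\cup\{x\})\iff x\in\mathrm{cl}(I\cup\{y\}).$$

Memorization, linear span, and the transitive closure of observed equivalences satisfy the axiom. Intervals do not, because seeing $2$ teaches the label of $1$, while seeing $1$ does not teach the label of $2$.

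### 3.4 Equilibria of the Game

**Theorem 5.** *Fix the endowments and a price $p\in(0,1)$.*

1. *If the task is volatile, then for every $n$ and all sufficiently large horizons, $NB$ is strictly dominant for both firms.*
2. *If the task is persistent, then for all sufficiently large $n$, $(B,B)$ is a strict equilibrium at every horizon.*

*Proof.* Let $v_t(m_1,m_2)=\mathbb E\mu_1(t)$. Following [1], put
$$C=v_t(m_1+n,m_2)-v_t(m_1,m_2),\qquad D=v_t(m_1,m_2)-v_t(m_1,m_2+n),$$
and $A=C+D$. Against $NB$, buying gains $C-p$ for Firm 1 and $D-p$ for Firm 2. Against $B$, it gains $(A-p)/2$ for either firm.

In a volatile task, $v_t\to1/2$ for all endowments, so $A,C,D\to0$. In a persistent task, $A\to1$ as $n\to\infty$, uniformly in $t$. ∎

### 3.5 Consumer Welfare

Let $Q(t)$ be the number of wrong answers that customers receive in the first $t$ days.

**Theorem 6.** *In a critical task with fixed endowments,*
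$$\mathbb EQ(t)=2\nu(T)-\mathbb E|W(T,T)|+O(1).$$
*The term $\mathbb E|W(T,T)|$ is bounded if the rule is order-free, and tends to infinity if the task is volatile.*

In Example 1, customers of Intervals thus avoid unboundedly many errors in expectation compared with customers of Search. Tipping sends them to the firm that has been luckier in learning.

## 4 Extensions and Robustness

**Arbitrary Query Distributions.** For a $d$-bounded rule, $\mathrm{err}(m)\le d/(m+1)$ under every distribution. Neither the first part of the proof of Theorem 1 nor the proof of (3) used a lower bound on the error. Since (3) holds for every $L$ when there is a potential, every such task is volatile or has $\nu(m)=o(\log m)$. With one customer, both cases give
$$\frac1{\log\tau}\sum_{t\le\tau}\frac{\mathbb E\min\{\mu_1(t),\mu_2(t)\}}t\to0.$$
This is immediate in the volatile case. In the other case, the smaller share is at most $\epsilon+o(1)$ unless a switch occurs during $[\epsilon t,t]$. Each switch affects days of total weight $\sum1/t\le1+\log(1/\epsilon)$, and the expected number of switches is $o(\log\tau)$. In this averaged sense, the market tips under *every* query distribution.

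**Forgiving Customers.** Persistence does depend on the switching rule of [1]. Suppose instead that each mistake causes a switch independently with probability $q\in(0,1)$. Then every critical task is volatile. To see this, attach a coin to each stream entry and let $N'(m)$ count the mistakes that cause a switch. Given the queries, $N'(m)$ is binomial with parameters $N(m)$ and $q$. Lemma 5 then gives $\sup_a\Pr[N'(m)=a]\to0$. Lemma 3 and the first part of the proof of Theorem 1 apply with $N'$ in place of $N$.

## 5 Future Directions

We have not bounded the speed of tipping. Only $O(\log t)$ switches are expected by day $t$, so tipping can be slow. It would be useful to know how its speed depends on $d$ and on the number of customers.

Theorem 2 assumes a leave-one-out bound on every sample. We do not know whether a distribution-free $O(1/m)$ bound on the expected error is enough.

Finally, our firms use a common fixed rule. Since the market responds to fluctuations in mistake counts as well as to their means, a firm that chooses its rule strategically may have reason to control both.

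## A Omitted Proofs

*Proof of Lemma 2.* Condition on the multiset of the first $k$ entries and on all later entries. This determines which later positions are mistakes. For a $d$-bounded rule, position $k$ is a mistake with conditional probability at most $d/k$. The product bound follows by induction.

The Efron–Stein inequality [17, Theorem 3.1] states that if $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$th one, then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$. Take $Y=N(m)$, and let $Y_i$ be the count with $X_i$ deleted. For an order-free rule we may put $X_i$ last. So $Y-Y_i$ is an indicator with mean $\mathrm{err}(m-1)$.

When $\mathrm{err}(m)=O(1/m)$, either estimate bounds the second moment of $N(2m)-N(m)$. ∎

*Proof of Lemma 4.* Give the set of pairs $(\omega,k)$, with $k\in\mathbb Z$, the product of the stream's law and counting measure. The maps
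$$(\omega,k)\mapsto(\pi\omega,\ k+\Delta(\pi,\omega))$$
form a measure-preserving action of the finite permutations.

Average the function $\mathbf 1\{k=0\}$ over the permutations of the first $m$ positions, obtaining
$$f_m(\omega,k)=\frac1{m!}\#\{\pi:k+\Delta(\pi,\omega)=0\}.$$
This is its orthogonal projection onto the functions invariant under those permutations. These subspaces decrease with $m$. Hence $f_m$ converges in $L^2$ to a function $f\ge0$ invariant under all finite permutations.

If $f=0$, then uniformly in $a$,
$$\Pr[N(m)=a]=\mathbb E f_m(\omega,N(m,\omega)-a)\le\|f_m\|_2\to0.$$

Otherwise, $\sum_kf(\omega,k)^2$ is invariant under finite permutations. By the Hewitt–Savage law it is almost surely a positive finite constant. So $f(\omega,\cdot)$ has a finite nonempty set of maximizers. Let $\psi(\omega)$ be the least one. Invariance of $f$ gives $\psi(\pi\omega)=\psi(\omega)+\Delta(\pi,\omega)$. ∎

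*Proof of Lemma 5.* Let $Y_j=N(2^{j+1})-N(2^j)$. These variables have bounded variances, and their means are bounded away from zero for large $j$.

Let $i<j$. Since $Y_j$ is symmetric in the first $2^j$ entries, its covariance with $Y_i$ is unchanged when $Y_i$ is averaged over permutations of those entries. The average is a U-statistic of degree $2^{i+1}$ in $2^j$ variables. A U-statistic of degree $r$ in $m$ i.i.d. variables has variance at most $r/m$ times that of its kernel [18]. Therefore
$$|\operatorname{Cov}(Y_i,Y_j)|=O(2^{-(j-i)/2}).$$
For large $J$, any sum of $J$ consecutive $Y_j$ thus has mean $\Omega(J)$ and variance $O(J)$, uniformly in its starting point. Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 3.* For $m_1\le u\le m_1+t$, let
$$G(u)=W(u,T-u)-W(m_1,m_2),\qquad g(u)=\mathbb EG(u).$$
Both functions are nondecreasing. Lemma 2 gives $\operatorname{Var}G(u)\le8\beta$, and Lemma 3 gives $|G(m_1(t))|\le c$.

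Let $u$ be the least value with $g(u)>c+x$, if there is one. If $g(m_1(t))>c+x$, then $G(u)\le G(m_1(t))\le c$. By Chebyshev's inequality this has probability at most $8\beta/x^2$. The lower tail is symmetric, so
$$\mathbb E|g(m_1(t))|\le c+\int_0^\infty\min\{1,16\beta/x^2\}\,dx=c+8\sqrt\beta.$$

For search, put $\lambda=e^{-1/\rho}$ and $p_j=(1-\lambda)\lambda^j$. The terms of $\nu(m)=\sum_j(1-(1-p_j)^m)$ decrease in $j$. So the sum exceeds the integral
$$\rho\int_0^{1-\lambda}\frac{1-(1-y)^m}y\,dy=\rho\sum_{k=1}^m\frac{1-\lambda^k}k=\rho\log m+\text{const}+o(1)$$
by an amount in $[0,1]$. Hence $|\nu(u)-\nu(v)-\rho\log(u/v)|\le2$ for all large $u$ and $v$.

The terms of $m\,\mathrm{err}(m-1)=\sum_jmp_j(1-p_j)^{m-1}$ are unimodal in $j$ and at most $1$. The corresponding integral is at most $\rho$, so $\beta\le\rho+1$. It follows that
$$\mathbb E\left|\log\frac{m_1(t)}{m_2(t)}-\log\frac{m_1}{m_2}\right|\le\frac{c+4+8\sqrt{\rho+1}}\rho.$$
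Finally, $y\mapsto e^y/(1+e^y)$ is $1/4$-Lipschitz. ∎

*Proof of Theorem 4.*

**(2) implies (3).** Interchange labels so that the rule answers $0$ everywhere when it has no data. Call a sample *realizable* if some hypothesis is consistent with it. Let $e(z\mid S)$ indicate an error on the labeled query $z$ after training on $S$. For realizable $S+z+z'$, order-freeness gives
$$e(z\mid S)+e(z'\mid S+z)=e(z'\mid S)+e(z\mid S+z').\tag{6}$$

We first show that the rule never errs on a negative query. Otherwise, take such an error on $z=(x,0)$ with a smallest training sample. This sample is nonempty, so write it as $S+z'$. Then $e(z\mid S)=0$ and $e(z\mid S+z')=1$, and (6) forces $e(z'\mid S)=0$.

By soundness, $S+z'+\bar z$ is also realizable, where $\bar z=(x,1)$. We have $e(\bar z\mid S)=1$ and $e(\bar z\mid S+z')=0$. With $\bar z$ in place of $z$, the left side of (6) is at least $1$ and the right side is $0$. This is a contradiction.

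Taking $z'$ negative in (6) now shows that deleting a negative training example does not change $e(z\mid\cdot)$. Suppose the rule answers $1$ at $x$ after training on a realizable $S$. Then $S+(x,0)$ is not realizable, so $S+(x,1)$ is. The rule therefore also answers $1$ when trained only on the positive part $S^+$. Since it never errs on a negative query, $x\in\mathrm{cl}(S^+)$. Conversely, soundness forces the answer $1$ on $\mathrm{cl}(S^+)$.

So the rule is the closure algorithm. For positive examples, (6) is the exchange axiom.

**(3) implies (2).** Let $F$ be the set of positive queries in a sample. The map $I\mapsto\mathrm{cl}(I)\cap F$ is a closure operator with the exchange property, so it defines a matroid on $F$. The rule never errs on negative queries. It errs on a positive query exactly when that query increases the rank. In every order, the number of mistakes is the rank of $F$.

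**(2) implies (1).** The total count over all topics is symmetric, so $\psi=0$ is a potential. Theorem 1 applies.

**(1) implies (2).** Suppose that two orderings of a sample labeled by $h$ have different mistake counts. Let $F$ be its set of queries. Give topic $j\ge1$ probability $2^{-j}$, target $h$, and the uniform distribution on $F$.

We check that this task is critical. By soundness, mistakes occur only at first appearances of (topic, query) pairs. They are therefore a subset of the mistakes of the search engine on the same stream, whose error is $O(1/m)$. With Lemma 2, this gives the upper bound and the moment condition in Definition 1.

For the lower bound, fix a sample $S$ from $F$ after which the rule errs on some $x\in F$. Choose $j$ with $m<2^j\le2m$. For large $m$, topic $j$ has data exactly $S$ after $m$ draws with probability bounded away from zero. The next query is $x$ in topic $j$ with probability at least $1/(2m|F|)$.

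Now let $Y_j\le|F|$ be the number of mistakes ever made in topic $j$. These variables are i.i.d. They are not constant, because each of the two orderings begins the topic's stream with positive probability. Moreover,
$$\mathbb E\Big|N(m)-\sum_{j\le\log_2m}Y_j\Big|\le|F|\sum_{j\le\log_2m}e^{-m2^{-j}/|F|}+\sum_{j>\log_2m}m2^{-j}=O(1).$$
The central limit theorem gives $\sup_a\Pr[N(m)=a]\to0$. By the first part of the proof of Theorem 1, the task is volatile. ∎

*Proof of Theorem 6.* By Lemma 3, $Q(t)=2N_i(m_i(t))+O(1)$ for each $i$. Both firms hold at most $T$ examples, and one holds at least $T/2$. Hence
$$2\min_iN_i(\lfloor T/2\rfloor)-O(1)\le Q(t)\le2\min_iN_i(T)+O(1).$$
By (1), the two minima differ by $O(1)$ in expectation. The formula follows from
$$2\min_iN_i(T)=N_1(T)+N_2(T)-|W(T,T)|.$$
For an order-free rule, Lemma 2 bounds $\mathbb E|W(T,T)|$. A volatile task has no potential by Theorem 1, so Lemma 4 gives $|W(T,T)|\to\infty$ in probability. ∎
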